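# Principal Curves of Elliptical Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Each point of a principal curve is the mean of the observations that project onto it. Hastie (1984) conjectured that an elliptical distribution has no principal curves other than its principal axes. We settle this for curves with a continuous projection index, in every dimension, for elliptical densities that are supported on an ellipsoid and comparable to a nonnegative power of the distance to its boundary. There is a sharp threshold. The conjecture is true when the ratio of the largest to the smallest variance is at most a number $\rho_2$, given by a Sturm–Liouville problem, and false for all ratios slightly above it. For a uniform ellipsoid in $p$ dimensions, $\rho_2=2(p+2)/(p+1)$. For a uniform ellipse we characterize all the principal curves in this class, and bound their number independently of the eccentricity.

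We also treat the bivariate normal distribution, with no continuity restriction. It has an analytic, unbounded, strictly convex principal curve whenever its variance ratio lies strictly between $2$ and $\pi/(\pi-2)$. It has no such curve when the ratio is at most $2$.

## Chapter 1. Introduction

Picture a cloud of points with elliptical contours. Every regression in it is linear, and we would like a nonlinear summary to report that nothing bends. Principal curves pass the first half of this test, since the principal axes are principal curves. The second half asks whether the definition also admits curves that do bend.

Hastie (1984, section 4.5) gave an informal argument that it does not for mixtures of concentric uniform discs, and conjectured the same for ellipsoidal distributions. He worked in the class $\mathcal F_c$ of principal curves whose projection index is continuous on the support. Some restriction is needed, because a suitable circle is self consistent for a circular distribution. Beinert et al. (2021) treated spherical distributions on a ball in any dimension. To our knowledge the case of unequal variances has remained open.

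We show that the answer depends on how elongated the cloud is. The main step is a change of variables. We index a curve by the mass that projects behind each of its points, and record its direction by a point on the boundary of the ellipsoid. Self consistency then becomes the equation of a particle moving on the ellipsoid under a linear force. This equation can be analysed globally, without assuming that the curve is near an axis.

The paper is organized as follows:

- Chapter 2 gives the definitions and introduces the critical variance ratios.
- Chapter 3 states the results.
- Chapter 4 proves those for bounded support.
- Chapter 5 treats the normal distribution, where normals to the curve meet and different arguments are needed.
- Chapter 6 contains two examples, one of them an explicit family of curved principal surfaces.
- Chapter 7 discusses related work and the limits of the results.

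## Chapter 2. Background and motivation

### 2.1. Principal curves.

A curve is a proper, injective, unit speed $C^1$ map $f$ from a nondegenerate closed interval into $\mathbb R^p$, $p\ge2$. The projection index $\lambda_f(x)$ is the largest parameter of a point of the curve closest to $x$. If $X$ has density $h$, then $f$ is *self consistent*, or a *principal curve*, when
$$\mathbf E(X\mid\lambda_f(X))=f(\lambda_f(X))\quad\text{almost surely.}$$
It belongs to $\mathcal F_c(h)$ if in addition $\lambda_f$ is continuous on the support of $h$. For such curves we discard any end pieces onto which nothing projects.

### 2.2. Elliptical distributions with bounded support.

Let $X=AZ$, where $A$ is symmetric and positive definite and $Z$ has density $\psi(|z|)$ on the unit ball. We assume that for some $\alpha\ge0$ and $C<\infty$,
$$C^{-1}(1-r^2)^\alpha\le\psi(r)\le C(1-r^2)^\alpha,\qquad 0\le r<1. \tag{2.1}$$
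This covers uniform ellipsoids, finite mixtures of concentric similar ones, and elliptically truncated normal and $t$ distributions.

Put $B=A^{-2}$ and $n=p+2\alpha$. Let $\mathcal E$ be the support and $S=\{x:x\cdot Bx=1\}$ its boundary. Let $\rho$ be the ratio of the largest to the smallest eigenvalue of the covariance matrix, which is a multiple of $A^2$.

Let $w$ be the density of $Z_1$, and set
$$W(\xi)=\int_\xi^1 s\,w(s)\,ds,\qquad c(\xi)=W(\xi)/w(\xi).$$
These functions are even, continuous and positive on $(-1,1)$. By (2.1), $W\asymp(1-\xi^2)^{(n+1)/2}$ and $c\asymp1-\xi^2$.

If $\Psi(r)=\int_r^1s\psi(s)\,ds$, integration by parts shows that both $W(\xi)$ and $\int_{z_1=\xi}z_2^2\psi$ equal $\int_{z_1=\xi}\Psi$. Hence
$$c(\xi)=\mathbf E(Z_2^2\mid Z_1=\xi)\le1-\xi^2.$$

### 2.3. The critical ratios.

For a smooth, odd, Lipschitz function $g$, consider
$$(Wc\,\ell')'=-Wg(\ell). \tag{2.2}$$
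A solution with $\ell(1)=\epsilon$ and $Wc\,\ell'\to0$ at $1$ satisfies
$$\ell'(\xi)=\frac1{Wc}\int_\xi^1Wg(\ell).$$
Since $\int_\xi^1W=O(Wc)$ on $[0,1]$, Picard iteration gives a unique such solution $\ell_\epsilon$ there. It depends smoothly on $\epsilon$ and on parameters in $g$, and $|\ell_\epsilon|+|\ell_\epsilon'|=O(|\epsilon|)$.

For $\epsilon>0$, follow the angle $\vartheta$ of the vector $(\ell,Wc\,\ell')$ as $\xi$ decreases from $1$ to $0$. It starts at $0$ and turns at the rate
$$\frac{\sin^2\vartheta}{Wc}+W\,\frac{g(\ell)}{\ell}\cos^2\vartheta .$$
We call its final value the *phase*. By Sturm comparison, the phase increases strictly with $g(\ell)/\ell$. (Near the singular point $\xi=1$, the ordering of two such angles is read from the Wronskian.) If the phase is $(k-1)\pi/2$, even or odd reflection gives a solution on $[-1,1]$ with $k-1$ zeros.

For $g(\ell)=(\rho-1)\ell$ the phase increases from $0$ to $\infty$ as $\rho$ increases from $1$.

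**Definition.** The *critical ratio* $\rho_k$ is the value of $\rho$ at which this phase is $(k-1)\pi/2$.

Thus $1=\rho_1<\rho_2<\cdots$, and these numbers depend only on $p$ and $\psi$. When $\psi\propto(1-r^2)^\alpha$, we have $c=(1-\xi^2)/(n+1)$. The solutions are then Gegenbauer polynomials, and
$$\rho_k=\frac{k(k+n)}{n+1}. \tag{2.3}$$

## Chapter 3. The principal curves of an elliptical distribution

We state the results here and prove them in chapters 4 and 5. Condition (2.1) is assumed in sections 3.1–3.3.

### 3.1. A particle on the ellipsoid.

**Theorem 3.1.** *The members of $\mathcal F_c(h)$ are exactly the curves*
$$Y(\xi)=\xi\,x(\xi)-c(\xi)\,x'(\xi),\qquad-1<\xi<1,$$
*with their endpoints added, where $x=Au$ is a $C^1$ path on $S$ with the following two properties.*

*(i) $Wc\,x'$ is $C^1$, and for some scalar function $\Lambda$,*
$$(Wc\,x')'=W(x-\Lambda Bx). \tag{3.1}$$

*(ii) For $\xi\ne\tilde\xi$, the angle between $u(\xi)$ and $u(\tilde\xi)$ is less than $|\arccos\xi-\arccos\tilde\xi|$.*

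*In that case $Y'=\Lambda Bx$ and $\Lambda=(1+c|u'|^2)/|Bx|^2$.*

The vector $Bx$ is normal to $S$, so the last term of (3.1) is the reaction that holds the particle on $S$. Property (ii) is a speed limit. The curve is straight exactly when $x$ is constant, and then (3.1) makes it a principal axis.

### 3.2. The threshold.

**Theorem 3.2.**

*(a) If $\rho\le\rho_2$, the only members of $\mathcal F_c(h)$ are the principal axes.*

*(b) For each $k\ge2$ there is a $\delta_k>0$, depending only on $k$, $p$ and $\psi$, with the following property. If two eigenvalues of the covariance matrix have a ratio in $(\rho_k,\rho_k+\delta_k)$, then $\mathcal F_c(h)$ contains a curve that is not straight.*

By (b) with $k=2$, the constant in (a) is the best possible for every $p$ and every $\psi$.

### 3.3. Curves in a principal plane.

Take two principal axes, scaled to have half lengths $\sqrt\rho$ and $1$. In this section $\rho>1$ is the variance ratio of this pair. Write $x=(\sqrt\rho\cos\varphi,\sin\varphi)$, and let $\ell$ be arc length along this ellipse from $\varphi=0$. Then
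$$\frac{d\ell}{d\varphi}=J=\sqrt{1+(\rho-1)\sin^2\varphi}.$$
For paths in this plane, the tangential part of (3.1) is (2.2), with
$$g(\ell)=\frac{(\rho-1)\sin\varphi\cos\varphi}{J},\qquad g'(\ell)=\frac{\rho}{J^4}-1 .$$
Let $\ell^*$ be a quarter of the perimeter. The function $g$ is strictly concave on $[0,\ell^*]$ and vanishes at both ends. Hence
$$\max\{0,g'(\ell)\}<g(\ell)/\ell<\rho-1\qquad(0<|\ell|<\ell^*). \tag{3.2}$$

When $\psi\propto(1-r^2)^\alpha$, the substitution $\xi=\cos\tau$ gives an equation of pendulum type,
$$\ddot\ell+(n+2)\cot\tau\;\dot\ell+(n+1)g(\ell)=0,\qquad0<\tau<\pi. \tag{3.3}$$

**Theorem 3.3.** *Let $\psi\propto(1-r^2)^\alpha$, and suppose the covariance matrix has exactly two distinct eigenvalues.*

*(a) For each $k\ge2$ with $\rho_k<\rho$, equation (3.3) has, up to sign, exactly one solution $\ell^{(k)}$ with $|\ell|<\ell^*$, bounded derivative and $k-1$ zeros.*

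*(b) Up to orthogonal symmetries of $h$, the curved members of $\mathcal F_c(h)$ are exactly those given by the $\ell^{(k)}$ that satisfy $|\dot\ell|\le J$ throughout.*

*(c) The number of values of $k$ that occur in (b) is bounded by a constant depending only on $n$.*

### 3.4. The normal distribution.

When the support is the whole space, $\mathcal F_c$ contains only straight lines, so we return to the unrestricted definition. A *horseshoe* is a $C^2$ plane curve, other than a line, that forms the whole boundary of an unbounded convex set.

**Theorem 3.4.** *Let $X$ be bivariate normal with variance ratio $\rho\ge1$.*

*(a) If $\rho\le2$, no horseshoe is a principal curve.*

*(b) If $2<\rho<\pi/(\pi-2)$, some horseshoe is a principal curve. It can be taken real analytic, with positive curvature, and symmetric about the minor axis.*

**Corollary.** *A nondegenerate normal distribution in $\mathbb R^p$ has an unbounded curved principal curve whenever two of its eigenvalues have a ratio in $(2,\pi/(\pi-2))$.*

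**Proof.** Place the horseshoe in the plane of the two axes. The projection depends only on those two coordinates, and the others are independent of them. ∎

## Chapter 4. Theory for bounded support

### 4.1. Proof of theorem 3.1.

**Necessity.** Let $f\in\mathcal F_c(h)$ and write $\lambda=\lambda_f$. Let $H_s$ be the hyperplane normal to the curve at $f(s)$. The points projecting to $f(s)$ lie in $H_s$ or, at an end of the curve, on one side of $H_s$. In the second case, positive probability would move their mean off $H_s$. So $\lambda(X)$ has no atoms, and $\lambda(\mathcal E)$ is a nondegenerate interval $[s_0,s_1]$.

Fix $s\in(s_0,s_1)$. The continuous function $\lambda-s$ has no zero on $\mathcal E\setminus H_s$, which consists of at most two convex pieces. It takes both signs on sets of positive measure. So $\lambda<s$ on one piece, $\lambda>s$ on the other, and $\lambda=s$ on all of $\mathcal E\cap H_s$. In terms of $Z$,
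$$\{\lambda>s\}=\{Z\cdot u>\xi\},\qquad\{\lambda=s\}=\{Z\cdot u=\xi\},$$
for a unit vector $u(s)$ and a number $\xi(s)\in(-1,1)$.

Both are continuous in $s$, since $H_s$ is continuous and a fixed point with $\lambda=s_1$ marks its upper side. The probability $\mathbf P(\lambda\le s)=\int_{-1}^{\xi}w$ increases strictly from $0$ to $1$. We may therefore use $\xi$ as the parameter, and we write $Y(\xi)=f(s)$.

For $\tilde\xi>\xi$, the closed cap $\{z\cdot u(\tilde\xi)\ge\tilde\xi\}$ lies in the open cap $\{z\cdot u(\xi)>\xi\}$. On the unit sphere these caps have radii $\arccos\tilde\xi$ and $\arccos\xi$, so the inclusion is equivalent to (ii). In particular, wherever $u$ is differentiable,
$$(1-\xi^2)|u'|^2\le1. \tag{4.1}$$

Spherical symmetry gives $\mathbf E(X;\,Z\cdot u>\xi)=W(\xi)Au$. With $x=Au$, self consistency therefore says
$$W(\xi)\,x(\xi)=\int_\xi^1Yw. \tag{4.2}$$
So $x$ is $C^1$, and differentiation gives $Y=\xi x-cx'$.

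The tangent to the curve is parallel to $A^{-1}u=Bx$. Thus $dY=Bx\,dm$ for a continuous function $m$ of locally bounded variation. Since $x\cdot Bx=1$, we have
$$Y\cdot Bx=\xi,\qquad Y\cdot Bx'=-c|u'|^2.$$
Differentiating the first identity gives $|Bx|^2dm=(1+c|u'|^2)\,d\xi$. Hence $Y$ is $C^1$ and $Y'=\Lambda Bx$, with $\Lambda$ as stated. Finally, $W'=-\xi w$ gives
$$(Wc\,x')'=\bigl(W(\xi x-Y)\bigr)'=W(x-Y'), \tag{4.3}$$
which is (3.1).

**Sufficiency.** Assume (i) and (ii). Then $Y$ is $C^1$, (4.3) gives $Y'=\Lambda Bx$, and the computation above gives the formula for $\Lambda$. By (4.1), $\Lambda$ is bounded. The path $u$ extends continuously to $[-1,1]$, and (ii) persists at the endpoints by the triangle inequality. So $Y$ has finite length and a continuous unit tangent.

Fix $z$ in the unit ball. The function $z\cdot u(\xi)-\xi$ is nonnegative at $-1$ and nonpositive at $1$. The caps are strictly nested, so this function has a unique zero $\xi(z)$, and is positive before it and negative after it. Now
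$$\tfrac12\tfrac{d}{d\xi}|Az-Y(\xi)|^2=-\Lambda\,(z\cdot u(\xi)-\xi).$$
Thus $\xi(z)$ is the unique minimizer of the distance, and it is therefore continuous in $z$.

The point $z=A^{-1}Y(\xi)$ has $|z|^2=\xi^2+c^2|u'|^2\le1$ and $\xi(z)=\xi$. Hence $Y$ is injective.

The event $\{\xi(Z)>\xi\}$ equals $\{Z\cdot u(\xi)>\xi\}$, so $\xi(Z)$ has density $w$. Integrating $(Wx)'=-wY$ gives (4.2), which is self consistency. ∎

### 4.2. Proof of theorem 3.2.

**Part (a).** Suppose that $x$ satisfies theorem 3.1 and is not constant. The tangential part of $x$ is $G=x-Bx/|Bx|^2$. Let $\beta_{\min}$ and $\beta_{\max}$ be the extreme eigenvalues of $B$. Since $|Bx|^2\ge\beta_{\min}$,
$$-x'\cdot G'=\frac{x'\cdot Bx'}{|Bx|^2}-|x'|^2\le(\rho-1)|x'|^2. \tag{4.4}$$

Choose an orthonormal frame of the tangent space of $S$ that is parallel along $x$, so that the derivatives of its vectors are normal to $S$. Let $\hat G$ be the coordinate vector of $G$, and let $\gamma$ be a primitive of the coordinate vector of $x'$. Then
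$$(Wc\,\gamma')'=W\hat G,\qquad\gamma'\cdot\hat G'=x'\cdot G'.$$

By (4.1), $\gamma$ and $c\gamma'$ are bounded, and $I=\int Wc|\gamma'|^2$ is finite and positive. Since $W(\pm1)=0$, we may integrate by parts without boundary terms. First,
$$K:=\int W|\hat G|^2=-\int Wc\,\gamma'\cdot\hat G'\le(\rho-1)I .$$
Second, let $\bar\gamma$ be the mean of $\gamma$ under the weight $W$. Lemma 4.2.1 below gives
$$I=-\int W\hat G\cdot(\gamma-\bar\gamma)\le\sqrt{KI/(\rho_2-1)}.$$
Together these give
$$(\rho_2-1)I\le K\le(\rho-1)I .$$

If $\rho\le\rho_2$, it follows that $\rho=\rho_2>1$ and that (4.4) is an equality everywhere. On an open interval where $x'\ne0$, the vector $x$ then lies in the eigenspace of $\beta_{\min}$, while $x'$ lies in that of $\beta_{\max}$. This is impossible.

**Part (b).** Work in the plane of the two axes, with the notation of section 3.3. Let $\vartheta(\epsilon,\rho)$ be the phase of $\ell_\epsilon$. It extends continuously to $\epsilon=0$, where it is the phase of the linear equation.

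Fix $\epsilon_0>0$ so small that $|\ell_\epsilon|<\ell^*$ and $|\ell'_\epsilon|<1$ for all $\epsilon\le\epsilon_0$ and all $\rho$ near $\rho_k$. By (3.2), $\vartheta(\epsilon_0,\rho_k)<(k-1)\pi/2$. So for every $\rho$ slightly above $\rho_k$,
$$\vartheta(\epsilon_0,\rho)<(k-1)\pi/2<\vartheta(0,\rho).$$
Some $\epsilon\in(0,\epsilon_0)$ therefore has phase $(k-1)\pi/2$, and it gives a nonconstant solution on $[-1,1]$. For this solution $|u'|=|\ell'|/J<1$, so (ii) holds. ∎

**Lemma 4.2.1.** *For every bounded $C^1$ function $\gamma$ on $(-1,1)$,*
$$(\rho_2-1)\int W|\gamma-\bar\gamma|^2\le\int Wc\,|\gamma'|^2.$$

**Proof.** Let $f$ be the odd solution of the linear equation at $\rho_2$, with $f(1)=1$. Its only zero is at $0$, so $Wcf'=(\rho_2-1)\int_\xi^1Wf>0$. For $s<t$, the Cauchy–Schwarz inequality gives
$$|\gamma(t)-\gamma(s)|^2\le(f(t)-f(s))\int_s^t|\gamma'|^2/f'.$$
Multiply by $W(s)W(t)/\int W$ and integrate over $s<t$. The left side becomes $\int W|\gamma-\bar\gamma|^2$. Since $\int Wf=0$, the right side becomes
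$$\int\frac{|\gamma'|^2}{f'}\Bigl(\int_\xi^1Wf\Bigr)d\xi=\frac1{\rho_2-1}\int Wc|\gamma'|^2 .\qquad∎$$

### 4.3. Proof of theorem 3.3.

Put $m=n+2$.

**Step 1. The curve lies in a plane.** Coordinates $x_i,x_j$ with the same eigenvalue satisfy the same linear equation, by (3.1). Their Wronskian $Wc(x_ix_j'-x_jx_i')$ is constant, and it tends to zero at the ends. So they are linearly dependent. Hence $x$ stays in a plane spanned by one vector from each eigenspace, and it gives a solution of (3.3) with $|\dot\ell|\le J$.

**Step 2. Confinement.** A solution of (3.3) with bounded derivative satisfies the integral equation of section 2.3 at each end. In particular $\dot\ell$ vanishes there. Put $\sigma=\sqrt{\rho-1}\,\sin\varphi$, so that $g=\sigma\,d\sigma/d\ell$. The energy
$$e=\tfrac12\dot\ell^2+\tfrac12(n+1)\sigma^2$$
satisfies $\dot e=-m\cot\tau\,\dot\ell^2$. It therefore decreases from each end towards $\pi/2$.

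If $\cos\varphi$ vanishes somewhere, $\sigma^2$ is maximal there. The energy must then be constant between that point and the nearer end, and uniqueness makes the solution constant. So for a nonconstant solution we have $|\ell|<\ell^*$ on $[0,\pi]$, after replacing $x$ by $-x$ if necessary.

**Step 3. Two monotonicity properties.** Take $\ell=\ell_\epsilon$ with $0<\epsilon<\ell^*$. The functions
$$f_1=\ell,\qquad f_2=\partial\ell/\partial\epsilon,\qquad f_3=-\dot\ell$$
satisfy $\ddot f_i+m\cot\tau\,\dot f_i+Q_if_i=0$, where
$$Q_1=(n+1)g(\ell)/\ell,\qquad Q_2=(n+1)g'(\ell),\qquad Q_3=Q_2-m/\sin^2\tau .$$
By (3.2), $Q_1\ge Q_2>Q_3$, with equality only at the zeros of $\ell$.

Let $\vartheta_i$ be the continuous angle of $(f_i,-\dot f_i)$. These angles start at $0$, $0$ and $-\pi/2$, and
$$\dot\vartheta_i=\sin^2\vartheta_i+Q_i\cos^2\vartheta_i-m\cot\tau\sin\vartheta_i\cos\vartheta_i .$$
Sturm comparison gives $\vartheta_3<\vartheta_2<\vartheta_1$ for $\tau>0$.

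The angles $\vartheta_1$ and $\vartheta_3+\pi/2$ cross multiples of $\pi$ together, and always upwards, at the zeros of $\dot\ell$. At $\tau=\pi/2$ they are the angles of $(\ell,-\dot\ell)$ and $((n+1)g(\ell),-\dot\ell)$, which lie in the same quadrant. So at $\tau=\pi/2$,
$$\vartheta_1-\pi<\vartheta_3<\vartheta_2<\vartheta_1 .$$
At that point, $\partial\vartheta_1/\partial\epsilon$ is a positive multiple of $\sin(\vartheta_2-\vartheta_1)$. Also $\partial e/\partial\epsilon=\dot\ell\dot f_2-\ddot\ell f_2$ is a positive multiple of $\sin(\vartheta_2-\vartheta_3)$. Therefore $\vartheta_1(\pi/2)$ is strictly decreasing in $\epsilon$, and $e(\pi/2)$ is strictly increasing.

**Step 4. Parts (a) and (b).** A nonconstant solution equals $\pm\ell_\epsilon(\tau)$ on the left half of the interval and $\pm\ell_{\tilde\epsilon}(\pi-\tau)$ on the right half. The energies agree at $\pi/2$, so $\epsilon=\tilde\epsilon$. The solution is thus even or odd about $\pi/2$. This happens exactly when $\vartheta_1(\pi/2)=(k-1)\pi/2$ for some $k\ge2$.

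As $\epsilon$ runs from $0$ to $\ell^*$, the angle $\vartheta_1(\pi/2)$ decreases strictly from its value for the linear equation to $0$. That value exceeds $(k-1)\pi/2$ exactly when $\rho>\rho_k$. This proves (a), and shows that there are no other nonconstant solutions with bounded derivative and $|\ell|<\ell^*$.

Property (ii) implies $|\dot\varphi|\le1$. Conversely, $\varphi$ is analytic on $(0,\pi)$ and $\dot\varphi(0)=0$, so $|\dot\varphi|$ cannot equal $1$ on an interval. Hence $|\dot\varphi|\le1$ implies (ii). This proves (b).

**Step 5. Part (c).** Here $C$ denotes constants depending only on $n$. Put $\nu_0^2=(n+1)(\rho-1)$. By (2.3), $\rho_k<\rho$ implies $k-1<\nu_0$. It is therefore enough to show, for large $\rho$, that $|\dot\ell|\le J$ implies $k-1\ge\nu_0-C$.

Write $(\sqrt{n+1}\,\sigma,-\dot\ell)=r(\cos\chi,\sin\chi)$, so that $\chi(0)=0$, $\chi\ge0$ and $\chi(\pi/2)=(k-1)\pi/2$. With $\nu=\nu_0\cos\varphi/\sqrt{1+\sigma^2}$, equation (3.3) becomes
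$$\dot\chi=\nu-\tfrac m2\cot\tau\sin2\chi,\qquad\tfrac{d}{d\tau}\log r^2=-m\cot\tau\,(1-\cos2\chi). \tag{4.5}$$

At the first zero $\tau_1\le\pi/2$ of $\ell$, the speed limit gives $r\le1$. By (4.5), $r\le2^m$ on $[\tau_1/2,\tau_1]$, so $\nu\ge\nu_0/C$ there for large $\rho$. Since $0\le\chi\le\pi/2$ on this interval, integrating (4.5) gives $\nu_0\tau_1\le C$.

On $[\tau_1,\pi/2]$ we have $r\le1$ and $\sigma^2\le1/3$. So for large $\rho$,
$$0\le1-\nu/\nu_0\le\min(\tfrac14,Cr^2).$$
Choose $\tau_0=C/\nu_0\ge\tau_1$ with $2m\cot\tau_0\le\nu_0$. On $[\tau_0,\pi/2]$ the function $\delta=1-\dot\chi/\nu_0$ then satisfies
$$|\delta|\le\min\bigl(\tfrac12,\ Cr^2+C/(\nu_0\tau)\bigr).$$
Writing $1=\dot\chi/\nu_0+\delta$ and integrating the first term by parts gives
$$\Bigl|\int_{\tau_0}^\tau e^{2i\chi}\cot t\,dt\Bigr|\le C+\int_{\tau_0}^\tau|\delta|\cot t\,dt. \tag{4.6}$$

The real part of (4.6), with $|\delta|\le\frac12$ and (4.5), gives
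$$r^2\le C(\nu_0\tau)^{-m/2}\le C(\nu_0\tau)^{-2}.$$
The second bound on $\delta$ now shows that the right side of (4.6) is at most $C$. We also get $\int_{\tau_0}^{\pi/2}(\nu_0-\nu)\le C$. Integrating the first equation of (4.5) gives $\chi(\pi/2)\ge\nu_0\pi/2-C$. ∎

## Chapter 5. Theory for the normal distribution

In this chapter $\beta=1/\rho$, $B=\mathrm{diag}(\beta,1)$ and $h(x)\propto\exp(-x\cdot Bx/2)$. Both halves of theorem 3.4 use the following fact.

**Lemma 5.1.** *Let $q=e^{-V}$ be a density on $(-\infty,t_+)$ with mean zero and a finite third moment. If $V''$ is nondecreasing, the third moment is nonpositive. It is negative if $t_+<\infty$.*

**Proof.** The function $V(-t)-V(t)$ is concave on $[0,t_+)$ and vanishes at $0$. So unless $q$ is symmetric, $q(t)-q(-t)$ changes sign exactly once on $(0,\infty)$, from positive to negative, at some $t_*$. The third moment equals
$$\int_0^\infty t(t^2-t_*^2)(q(t)-q(-t))\,dt<0.\qquad∎$$

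In particular, a normal distribution truncated to $(0,\infty)$ has a positive third central moment (compare Sampford 1953).

### 5.1. Proof of theorem 3.4(a).

Suppose that a horseshoe is a principal curve. Let $T=(\cos\theta,\sin\theta)$ be its tangent, $N=(-\sin\theta,\cos\theta)$ its inward normal, and $\kappa\ge0$ its curvature. The angle $\theta$ is nondecreasing, with limits $\theta_-<\theta_+\le\theta_-+\pi$.

Let $r$ be the signed distance to the curve, positive inside. It is a concave function. Almost surely $X=Y+rN$, where $Y$ is the projection of $X$ and $\nabla r=N$. We evaluate $\theta$, $T$ and $N$ at $Y$.

In normal coordinates, the conditional density of $r$ given $Y$ is proportional to
$$(1-\kappa t)\,h(Y+tN),\qquad t<t_+(Y). \tag{5.1}$$
Here $t_+\in[0,1/\kappa]$ is the distance at which $Y$ ceases to be the closest point. Self consistency says that $\mathbf E(r\mid Y)=0$. Lemma 5.1 gives $\mathbf E(r^3\mid Y)\le0$, with strict inequality where $\kappa>0$.

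For $t<\sup r$, the level set $\{r=t\}$ is a convex curve with both ends at infinity, and $\theta$ is nondecreasing along it. We integrate tangential derivatives along these curves and apply the coarea formula. We shall use
$$\partial_Th=-h\,T\cdot Bx,\qquad T\cdot BX=T\cdot BY+(1-\beta)\,r\sin\theta\cos\theta .$$

**Step 1. The horseshoe opens along the minor axis.** The integral of $\partial_Th$ along each level curve is zero. Hence $\mathbf E(r\,T\cdot BX)=0$, that is,
$$(1-\beta)\,\mathbf E(r^2\sin\theta\cos\theta)=0. \tag{5.2}$$

By Sard's theorem, and because $C^1$ maps preserve null sets, almost every $\theta_*\in(\theta_-,\theta_+)$ is attained at a single point $Y_*$ at which $\kappa>0$ and (5.1) has mean zero. Fix such a $\theta_*$.

The integral of $-\partial_Th$ over the part of $\{r=t\}$ where $\theta>\theta_*$ is the value of $h$ at the start of that arc, or zero if it has no starting point. For $t<t_+(Y_*)$ this value is $h(Y_*+tN_*)$. Larger values of $t$ contribute nonnegatively, so
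$$(1-\beta)\,\mathbf E(r^2\sin\theta\cos\theta;\ \theta>\theta_*)\ \ge\int_{-\infty}^{t_+}t\,h(Y_*+tN_*)\,dt=\kappa\int_{-\infty}^{t_+}t^2h(Y_*+tN_*)\,dt>0 .$$

Thus $\beta<1$, and $\sin2\theta$ takes positive values arbitrarily near $\theta_+$. By (5.2) it takes negative values arbitrarily near $\theta_-$. Since $\theta_+-\theta_-\le\pi$, we may replace $X$ by $-X$ if necessary and assume
$$-\pi/2\le\theta_-<0<\theta_+\le\pi/2 .$$

**Step 2. An identity that contains the threshold.** The integral of $\partial_T(x_1h)$ along each level curve is also zero. Since $\mathbf E(r\cos\theta)=0$, this gives $\mathbf E(rX_1\,T\cdot BX)=0$. Substitute $X_1=Y_1-r\sin\theta$, drop the term linear in $r$, and use $Y_2=X_2-r\cos\theta$. The result is
$$(1-2\beta)\,\mathbf E(r^2Y_1\sin\theta\cos\theta)=\mathbf E(X_2\,r^2\sin^2\theta)-\beta\,\mathbf E(r^3\sin^2\theta\cos\theta). \tag{5.3}$$
We determine the sign of each expectation.

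- On a vertical line, $\cos\theta=\partial r/\partial x_2$ is nonnegative and nonincreasing, so $\sin^2\theta$ is nondecreasing. Integration by parts in $x_2$ gives $\mathbf E(X_2r^2\sin^2\theta)\ge2\,\mathbf E(r\cos\theta\sin^2\theta)=0$.
- The last expectation is negative. Indeed $\mathbf E(r^3\mid Y)\le0$ almost everywhere, and there is an arc on which $\kappa>0$ and $\sin^2\theta\cos\theta>0$.
- By (5.2), we may replace $Y_1$ on the left by $Y_1-y_0$, where $y_0$ is the abscissa of a point with $\theta=0$. Since $(Y_1-y_0)\sin\theta\ge0$, the expectation on the left is nonnegative.

The right side of (5.3) is positive, so $1-2\beta>0$. That is, $\rho>2$. ∎

### 5.2. Proof of theorem 3.4(b).

Now $1-2/\pi<\beta<1/2$. We construct the right half of the curve together with the sets that project onto it. These sets are rays
$$(0,\eta)+t(\sin\theta,-\cos\theta),\qquad t>0,$$
and the curve crosses each ray at $t=R$.

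Put $\gamma=\cos\theta$ and $\omega=\beta+(1-\beta)\gamma^2$. Along a ray, $h$ is proportional to $\exp(-\omega t^2/2+\eta\gamma t)$. Let $\mu$ and $v$ be the mean and variance of this density on $t>0$. Let $\mu_1=\mu+v/\mu$ be its mean after weighting by $t$. Consider the analytic system
$$\dot\theta=(R-\mu)\sin\theta,\qquad\dot\eta=\mu(\mu_1-R),\qquad\dot R=\dot\eta\cos\theta, \tag{5.4}$$
and the region
$$\Omega=\{0<\theta<\pi/2,\ \mu<R<\mu_1\}.$$
All three variables increase in $\Omega$. We write $d=R-\mu$ and $D=\mu_1-R$.

**Step 1. Starting at the vertex.** For each real $\eta_0$, the point $\theta=0$, $\eta=\eta_0$, $D=0$ is an equilibrium. Its eigenvalues are
$$a_1=\mu_1-\mu>0,\qquad-a_2=-\mu(1-\partial_\eta\mu_1)<0,\qquad0,$$
where the second sign comes from lemma 5.2.1(a) below.

We use the unstable manifold theorem in the following form. If an equilibrium of an analytic field has one simple positive eigenvalue and no other with positive real part, its unstable manifold is a unique analytic curve, which varies continuously with the equilibrium (see Cabré et al. 2003). Here that curve is tangent to the $\theta$ axis. By the symmetry $\theta\mapsto-\theta$, both $\eta$ and $R$ are even analytic functions of $\theta$ along it.

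We have
$$\dot D=\dot\theta\,\partial_\theta\mu_1+\dot\eta\,(\partial_\eta\mu_1-\cos\theta). \tag{5.5}$$
Substituting $D=D_2\theta^2+O(\theta^4)$ gives $(2a_1+a_2)D_2=a_1\partial^2_\theta\mu_1$. This is positive by lemma 5.2.1(b). So each $\eta_0$ gives a trajectory that starts into $\Omega$.

**Step 2. A trajectory that stays in $\Omega$ gives a horseshoe.** Along such a trajectory $\eta\to\infty$. Otherwise it would converge to an equilibrium with $\theta>0$, which would require $\mu=R=\mu_1$.

Put $Y=(R\sin\theta,\ \eta-R\cos\theta)$ and $T=(\cos\theta,\sin\theta)$. Then
$$\dot Y=(\dot\eta\sin\theta+R\dot\theta)\,T.$$
So $Y$ and its mirror image form an unbounded analytic convex curve. Its curvature is
$$\kappa=\frac{\dot\theta}{\dot\eta\sin\theta+R\dot\theta}=\frac{d}{v+d^2}\in(0,1/R]. \tag{5.6}$$

For a point $x$ with $x_1>0$,
$$(x-Y)\cdot T=\sin\theta\,(x_1\cot\theta+x_2-\eta).$$
The bracket decreases strictly from $+\infty$ to $-\infty$. Hence $x$ lies on exactly one ray, and the point $Y$ of that ray is the closest point to $x$ on the right half of the curve. The mirror image is farther away.

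The Jacobian of the ray coordinates is $\dot\eta\sin\theta+t\dot\theta$. The conditional mean of $t-R$ on a ray is therefore proportional to
$$\dot\eta\sin\theta\,(\mu-R)+\dot\theta\,\mu(\mu_1-R),$$
which vanishes by (5.4). So the curve is self consistent.

**Step 3. The two ways to leave $\Omega$.** A trajectory can first reach the boundary at $d=0$, at $D=0$ or at $\theta=\pi/2$. The first two faces are disjoint. The edge $\{d=0,\ \theta=\pi/2\}$ is itself a trajectory, so it cannot be reached. Call an exit at $d=0$ *type I*, and any other exit *type II*. We show that every exit is transversal.

For the first face,
$$\dot d=\dot\eta\,\gamma(1-v)-\dot\theta\,\partial_\theta\mu. \tag{5.7}$$
At $d=0$ we have $\dot\theta=0$ and $\dot\eta>0$. If also $\dot d=0$, then $v=1$ and $\ddot\theta=0$, so $\ddot d=-\dot\eta^2\gamma\,\partial_\eta v$. This is negative, because $\partial_\eta v$ is $\gamma$ times the third central moment of a truncated normal. But then $d<0$ just beforehand, a contradiction. So a type I exit has $\dot d<0$, and it requires $v>1$.

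At $D=0$ with $\theta<\pi/2$, we have $\dot\eta=0$ and $\dot\theta>0$. If also $\dot D=0$, then (5.5) gives $\partial_\theta\mu_1=0$ and $\ddot D=\dot\theta^2\partial_\theta^2\mu_1$. This is negative by lemma 5.2.1(c), which is again a contradiction. So such an exit has $\dot D<0$, and it requires $\partial_\theta\mu_1<0$.

At $\theta=\pi/2$ we have $\dot\theta=d>0$.

By continuous dependence, the values of $\eta_0$ with exits of types I and II form disjoint open sets. We show next that both are nonempty. Since the line is connected, some $\eta_0$ then belongs to neither, and step 2 completes the proof.

**Step 4. Large positive $\eta_0$ has type I.** Let $U$ solve
$$U''=\beta xU'-U,\qquad U(0)=-1,\quad U'(0)=0 .$$
Then $k=U''$ has $k(0)=1$, $k'(0)=0$ and
$$(e^{-\beta x^2/2}k')'=-(1-2\beta)e^{-\beta x^2/2}k .$$
Since $\beta<1/2$, $k$ cannot stay positive, and its first zero is simple. Choose $x_0>0$ with $U''(x_0)<0$.

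Let $\eta_0=1/\epsilon$ with $\epsilon\to0$. Write the curve as a graph $y(x)$ for as long as the trajectory is in $\Omega$ and $x=R\sin\theta\le x_0$. On this range $R>1/\epsilon$, so $\theta=O(\epsilon)$. The truncation at $t=0$ has an exponentially small effect, so, uniformly,
$$\mu=\eta\gamma/\omega+o(\epsilon),\qquad v=1+o(1).$$
It follows that $y(0)=\eta_0-\mu_1=-\epsilon+o(\epsilon)$, that $y$ and $y'$ are $O(\epsilon)$, and that
$$d=(\beta x\sin\theta-y\cos\theta)/\omega+o(\epsilon).$$
Equation (5.6) becomes $y''=\beta xy'-y+o(\epsilon)$. By Gronwall's inequality, $y/\epsilon-U\to0$ in $C^2$ on this range. Since $y''>0$ in $\Omega$, the trajectory cannot reach $x=x_0$ within $\Omega$.

Nor can it remain in $\Omega$ with $x<x_0$ forever, because then $\eta$, $R$ and $R\sin\theta$ would all tend to infinity. So it exits while $\theta$ is small. By lemma 5.2.1(b), $\partial_\theta\mu_1>0$ there, so the exit has type I.

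**Step 5. Large negative $\eta_0$ has type II.** The quantity $\omega v$ is an increasing function of $\eta\gamma/\sqrt\omega$, equal to $1-2/\pi$ at zero. Since $\omega\ge\beta>1-2/\pi$, there is a $\delta>0$ such that
$$v\le1-\delta\quad\text{whenever}\quad\eta\gamma\le\delta .$$
No type I exit occurs in that range. Put $L=2+\pi/\sqrt{2\delta}$.

Suppose that $\eta_0$ is large and negative and that there is no type II exit. Then the trajectory reaches $\eta=0$ within $\Omega$. Since $dR/d\eta=\gamma$ is decreasing, at that moment
$$|\eta_0|\,\gamma\le R<\mu_1\le\sqrt{\pi/(2\beta)} .$$
So $\gamma$ is as small as we please from then on, and the trajectory stays in $\Omega$ until $\eta=L$.

For $1\le\eta\le L$ and small $\gamma$,
$$\partial_\gamma\mu=\eta v-(1-\beta)\gamma\,\mathrm{Cov}(t,t^2)>0.$$
Let primes denote derivatives with respect to $\eta$. Then (5.7) gives $d'\ge\delta\gamma$. Also $\dot\eta=v-\mu d<1$, so
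$$-\gamma'=d\sin^2\theta/\dot\eta\ge d/2 .$$
The positive function $q=d/\gamma$ therefore satisfies $q'\ge\delta+q^2/2$. Such a function becomes infinite within an interval of length $\pi/\sqrt{2\delta}$. This contradicts the choice of $L$. ∎

It remains to prove the facts used about $\mu_1$.

**Lemma 5.2.1.** *Let $0<\beta<1/2$.*

*(a) At $\theta=0$ we have $\mu_1>\eta$ and $\partial_\eta\mu_1<1$.*

*(b) If $\gamma>0$, then $\partial_\gamma\mu_1<0$ whenever $\eta\le0$ or $\gamma^2\ge\beta/(1-\beta)$.*

*(c) If $0<\theta<\pi/2$ and $\partial_\theta\mu_1=0$, then $\partial_\theta^2\mu_1<0$.*

**Proof.** Let $M(\zeta)$ be the mean of the density proportional to $se^{-s^2/2+\zeta s}$ on $s>0$. Its variance is $V=M'$. Then
$$\mu_1=M(\zeta)/\sqrt\omega,\qquad\zeta=\eta\gamma/\sqrt\omega .$$
Integration by parts gives
$$M=\zeta+\mathbf E(1/s),\qquad V=2+\zeta M-M^2 .$$
The first identity shows that $M>\zeta$ and $V=1+\mathrm{Cov}(s,1/s)<1$. This is (a).

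Next,
$$\partial_\gamma\mu_1=\beta\eta V/\omega^2-(1-\beta)\gamma M/\omega^{3/2}.$$
This is negative for $\eta\le0$. For $\eta>0$ it is less than $\eta(\beta-(1-\beta)\gamma^2)/\omega^2$. This is (b).

For (c) we may therefore assume $\eta>0$, and use $\zeta>0$ as a coordinate in place of $\theta$. Then
$$\mu_1^{-2}=\frac{\beta M^{-2}}{1-(1-\beta)\zeta^2/\eta^2}.$$
The denominator is positive and concave. If $(M^{-2})''>0$, the quotient has a positive second derivative at each critical point, and (c) follows.

So we must show that $F=3V^2-MM''$ is positive for $\zeta\ge0$. Differentiating the identity for $V$ gives
$$F=2V(1+V)-M^2(1-V).$$
At $\zeta=0$ we have $M^2=\pi/2$ and $V=2-\pi/2$, so $F>0.3$. At any zero of $F$ we have $V'=3V^2/M$, and hence
$$F'=(2+4V+M^2)V'-2MV(1-V)=\frac{V^2(2+8V+3M^2)}{M}>0 .$$
So $F$ has no first zero on $(0,\infty)$. ∎

## Chapter 6. Examples

### Example 6.1. The uniform ellipse.

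Here the critical ratios are $8/3,\,5,\,8,\dots$. If the ratio of the axis lengths is at most $\sqrt{8/3}\approx1.63$, the axes are the only members of $\mathcal F_c$. Just above this value, the solution has $\ell\approx\epsilon\xi$. To first order in $\epsilon$, the new principal curve is the parabola
$$Y(\xi)=\bigl(\sqrt\rho\,\xi,\ \epsilon(4\xi^2-1)/3\bigr).$$
By theorem 3.3, a single constant bounds the number of members of $\mathcal F_c$ for all noncircular uniform ellipses.

### Example 6.2. A continuum of principal surfaces.

Identify $\mathbb R^4$ with $\mathbb C^2$, and take any elliptical density with bounded support and $B=\mathrm{diag}(1,1,2,2)$.

**Proposition.** *For all small $\epsilon>0$, the surface $\{(z,\epsilon z^2):z\in\mathbb C\}$ is self consistent, and projection onto it is continuous on the support.*

**Proof.** For points $y,\tilde y$ of the surface, the distance from $\tilde y$ to the tangent plane at $y$ is at most $\epsilon|\tilde y-y|^2$. By Federer (1959, theorem 4.18), this inequality means that the reach is at least $1/(2\epsilon)$. So for small $\epsilon$ the support lies in a tube on which normal coordinates are valid.

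Given the projection $Y$, the normal residual $\nu$ has density proportional to $h(Y+\nu)\det(I-S_\nu)$, where $S_\nu$ is the shape operator. The vector $BY=z(1,2\epsilon z)$ is tangent to the surface, so $\nu\cdot BY=0$ and the first factor is even in $\nu$. A complex curve is a minimal surface, so the second factor equals $1+\det S_\nu$, which is also even. Hence $\mathbf E(\nu\mid Y)=0$. ∎

For the uniform ellipsoid of this shape, $\rho=2<\rho_2=12/5$. It has a continuum of curved principal surfaces, although every curve in $\mathcal F_c$ is straight.

## Chapter 7. Discussion and conclusions

### 7.1. Related work.

Principal curves and the class $\mathcal F_c$ come from Hastie (1984); see also Hastie and Stuetzle (1989). Tarpey and Flury (1996) survey the relation between self consistency and the principal subspaces of elliptical distributions.

The closest work is that of Duchamp and Stuetzle (1996a, b). They computed the second variation of the distance function in the plane. They also expressed curvature through moments along the normal, and (5.6) is an instance of their formula. With it they found curved principal curves for uniform rectangles and annuli.

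Beinert et al. (2021) extended the differential equation to $\mathbb R^p$. For curves that start at the boundary and have no ambiguity points in the support, they showed planarity under rotational symmetry and straightness under spherical symmetry. The latter result corresponds to $\rho=1$ in theorem 3.2(a).

Several of our tools are classical.

- Lemma 4.2.1 is the monotone test function argument for spectral gaps, as in Chen and Wang (1997).
- The two integrations by parts in section 4.2 follow the Bochner method.
- Theorem 3.3(a) resembles the bifurcation diagram of Chafee and Infante (1974), whose equation is autonomous.
- Section 5.2 uses the shooting principle of Ważewski (1947).

The word horseshoe is borrowed from multidimensional scaling (Diaconis et al. 2008), where such shapes arise from a different procedure.

### 7.2. Conclusions.

- Under (2.1), Hastie's conjecture holds in $\mathcal F_c$ up to the variance ratio $\rho_2$, and fails immediately beyond it.
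- Curvature of a self consistent curve does not by itself indicate nonlinear dependence. It occurs for two independent normal variables.

Some questions remain. We have not shown that $\mathcal F_c$ has a curved member for every $\rho>\rho_2$, since solutions may break the speed limit. Above the threshold, our classification requires $\psi\propto(1-r^2)^\alpha$ and two distinct eigenvalues. For the normal distribution, theorem 3.4(a) concerns only horseshoes, and we do not claim that the upper limit $\pi/(\pi-2)$ is sharp. Finally, these are results about distributions, and they do not say which curve a particular algorithm will find.
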